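# A short proof of Kullback–Leibler support for Sequential Quantile Array distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fabretti and Leorato (2020) generate a random distribution on $[0,1]$ by cutting intervals at independent random ratios and dividing their mass in the fixed proportions $\tau$ and $1-\tau$. We give a short proof of their theorems on the existence of a density and on Kullback–Leibler support. Suppose that the ratios lie in $(0,1)$, have a common law at each level, and have mean squared deviations from $\tau$ that are summable over the levels. Then the random distribution almost surely has a positive density. If the laws also have full support, every Kullback–Leibler neighborhood of every density with finite entropy has positive probability. The summability condition is weaker than the original one, and it is necessary.

**MSC 2010 subject classifications:** Primary 60G57; secondary 62G07.

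**Keywords and phrases:** Random probability measures, quantile pyramids, Kullback–Leibler support.

## 1. Introduction

A random probability measure (RPM) that serves as a nonparametric prior should be able to come close to the distribution of the data. For posterior consistency, the usual requirement is that Kullback–Leibler (KL) neighborhoods of that distribution have positive probability ([12]).

Many RPMs are built by recursive splitting, as in [2] and [5]. Pólya trees put random masses on fixed intervals, and their KL support is studied in [9], [1] and [4]. The quantile pyramids of [6] put fixed masses on random intervals. So does the Sequential Quantile Array (SQA) of Fabretti and Leorato [3], which allows the law of a chosen quantile to be prescribed.

The strongest support result of [3], which we take as its main theorem, is Theorem 3.6. Under moment and support conditions on the splitting laws, it places every density with finite entropy in the KL support. It rests on Theorem 3.5 of [3], which gives the RPM a density. Here we prove both from the definition, replacing their moment conditions by the single weaker condition (3.1).

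The arguments of [3] and [6] expand a logarithmic integral into a series over the nodes of the tree and estimate its terms. We avoid this expansion. The inequality $\log y\le y-1$ bounds the KL divergence by two independent terms. One is a continuous function of finitely many ratios. The other does not involve the target density, and its mean is the variance of a product of independent variables. That variance is the same one that gives the existence of a density.

Beyond basic integration, we use only Lebesgue's differentiation theorem, Kolmogorov's zero–one law, and the almost sure and $L^2$ convergence of $L^2$-bounded martingales. The results of [3] on discrete distributions and on truncation are not treated.

Section 2 deals with deterministic arrays, and Section 3 proves the two theorems. Section 4, which the main proof does not need, describes what happens without (3.1). Section 5 compares the proof with earlier ones and credits its ingredients. Section 6 concludes.

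## 2. Sequential Quantile Arrays

Fix $\tau\in(0,1)$ and put $\rho=\max(\tau,1-\tau)$. All distributions are on $[0,1]$. For densities we write $KL(g_0,g)=\int g_0\log(g_0/g)$, with $0\log 0=0$.

**Definition 1.** *The array with ratios $x_{n,2k-1}\in(0,1)$, $n\ge1$, $1\le k\le 2^{n-1}$, is given by $q_{n,0}=0$, $q_{0,1}=1$ and*

$$
q_{n,2k}=q_{n-1,k},\qquad q_{n,2k-1}=q_{n-1,k-1}+x_{n,2k-1}(q_{n-1,k}-q_{n-1,k-1}).
$$

Let $\{t_{n,k}\}$ be the array whose ratios all equal $\tau$, and define the cells

$$
I_{n,k}=(q_{n,k-1},q_{n,k}],\qquad J_{n,k}=(t_{n,k-1},t_{n,k}].
$$

Since $|J_{n,k}|\le\rho^n$, the points $t_{n,k}$ are dense in $[0,1]$. We call $\{q_{n,k}\}$ an SQA of the distribution function $G$ if

$$
G(q_{n,k})=t_{n,k}\quad\text{for all }n,k. \tag{2.1}
$$

This is the rule of [3]: each cell passes the fraction $\tau$ of its mass to its left part. The *histogram of level $n$* of the array is the density equal to $|J_{n,k}|/|I_{n,k}|$ on $I_{n,k}$.

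**Lemma 2.1.** *Every array is an SQA of exactly one distribution function, and this function is continuous.*

*Proof.* Let $G_n$ interpolate the points $(q_{n,k},t_{n,k})$, $0\le k\le 2^n$, linearly. Any nondecreasing function through these points is within $\rho^n$ of $G_n$. Hence the $G_n$ converge uniformly, and their limit is the only nondecreasing solution of (2.1). □

**Lemma 2.2.** *Let $G_0$ have a density $g_0$ with $\int g_0\log g_0<\infty$, and let $G_0(a)=\tau$. Then $G_0$ has an SQA with $q_{1,1}=a$, and its histograms $h_n$ satisfy $KL(g_0,h_n)\to0$.*

*Proof.* Starting from $a$, choose the points level by level with the intermediate value theorem. On each cell of level $n$, $h_n$ is the average of $g_0$, so

$$
0\le KL(g_0,h_n)=\int g_0\log g_0-\int h_n\log h_n. \tag{2.2}
$$

Almost every $x\in(0,1)$ satisfies $G_0'(x)=g_0(x)$. Fix such an $x$ and consider the nested cells containing it. If their lengths tend to zero, then $h_n(x)\to g_0(x)$. Otherwise their closures share a nondegenerate interval containing $x$. Their masses tend to zero, so $G_0$ is constant on that interval and $h_n(x)\to0=g_0(x)$.

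Thus $h_n\to g_0$ almost everywhere. Since $y\log y\ge-1/e$, Fatou's lemma gives $\liminf\int h_n\log h_n\ge\int g_0\log g_0$. Now apply (2.2). □

## 3. SQA random probability measures

As in [3, Section 3.2], let $\lambda_n$, $n\ge1$, be probability measures on $(0,1)$, and take independent ratios $X_{n,2k-1}\sim\lambda_n$. The SQA-RPM is the distribution $G$ that Lemma 2.1 associates with the resulting array. Its histograms are denoted by $g_n$.

Let $\tau_n$ and $\sigma_n^2$ be the mean and variance of $\lambda_n$. Our only moment condition is

$$
\sum_{n\ge1}v_n<\infty,\qquad\text{where}\quad v_n=\frac{\sigma_n^2+(\tau_n-\tau)^2}{\tau(1-\tau)}. \tag{3.1}
$$

Theorem 3.5 of [3] assumes $\sum\sigma_n^2<\infty$ and $\tau_n-\tau=O(n^{-1-\delta})$ for some $\delta>0$, which imply (3.1). Theorem 3.6 of [3] also assumes $\sum\sigma_n<\infty$.

### 3.1. Existence of a density

We work on the quantile scale, where the cells $J_{n,k}$ are not random. For $u\in(0,1]$, put

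$$
\xi_n(u)=\begin{cases}X_{n,2k-1}/\tau, & u\in J_{n,2k-1},\\ (1-X_{n,2k-1})/(1-\tau), & u\in J_{n,2k}.\end{cases}
$$

By induction, $\varphi_n=\xi_1\cdots\xi_n$ satisfies

$$
\varphi_n=|I_{n,k}|/|J_{n,k}|\quad\text{on }J_{n,k}. \tag{3.2}
$$

Regard $u$ as a uniform random variable independent of the ratios, and write $\overline{\mathbb E}=\mathbb E\int_0^1 du$ for the joint expectation. At successive levels, $u$ falls in the left part of its cell independently with probability $\tau$. Given $u$, the ratios that it meets have the law $\lambda_1\otimes\lambda_2\otimes\cdots$, which does not depend on $u$. Hence the $\xi_n$ are independent under the joint law.

Given that the ratio met at level $n$ is $x$, the variable $\xi_n-1$ equals $(x-\tau)/\tau$ with probability $\tau$, and $(\tau-x)/(1-\tau)$ otherwise. Therefore

$$
\overline{\mathbb E}\,\xi_n=1,\qquad \overline{\mathbb E}\,\xi_n^2=1+v_n. \tag{3.3}
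$$

**Theorem 3.1.** *Assume (3.1). Almost surely, $G$ has a positive density $g$, and $g_n\to g$ almost everywhere. Moreover, for every $N\ge 1$, the variable*

$$
D_N=\int_0^1\frac{g_N^2}{g}\,dx-1
$$

*is independent of the ratios of the first $N$ levels, and $\mathbb ED_N\le\exp\big(\sum_{n>N}v_n\big)-1$.*

*Proof.* Fix $N\ge0$. By (3.3), the products $\xi_{N+1}\cdots\xi_n$ form an $L^2$-bounded martingale under the joint law. They converge almost surely and in $L^2$ to a limit $R_N$. This limit is a function of $u$ and of the ratios of the levels $n>N$, and

$$
\overline{\mathbb E}R_N=1,\qquad \overline{\mathbb E}R_N^2=\prod_{n>N}(1+v_n)\le\exp\Big(\sum_{n>N}v_n\Big). \tag{3.4}
$$

Put $\varphi=R_0=\varphi_NR_N$. Every $\xi_n$ is positive, so $\{\varphi>0\}$ is a tail event of an independent sequence. As $\overline{\mathbb E}\varphi=1$, this event has probability one. After a change on a null set, we may take $0<\varphi<\infty$ everywhere.

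Let $Q(u)=\int_0^u\varphi$. By (3.2), $\int_0^{t_{n,k}}\varphi_m=q_{n,k}$ for $m\ge n$. Since $\overline{\mathbb E}|\varphi_m-\varphi|\to0$, almost surely $Q(t_{n,k})=q_{n,k}$ for all $n,k$. Then $G(Q(u))=u$ on a dense set, and by continuity everywhere. So $Q$ is an increasing bijection of $[0,1]$ with inverse $G$.

The image of the measure $\varphi(u)\,du$ under $Q$ gives $[0,x]$ the mass $Q(G(x))=x$. Thus, for Borel $f\ge0$,

$$
\int_0^1f(x)\,dx=\int_0^1f(Q(u))\,\varphi(u)\,du. \tag{3.5}
$$

Define $g=1/(\varphi\circ G)$. By (3.5), $\int_0^xg=\int_0^{G(x)}du=G(x)$, so $g$ is a density of $G$. By (3.2), $g_n\circ Q=1/\varphi_n$, which tends almost everywhere to $g\circ Q$. Hence (3.5) shows that $g_n\to g$ almost everywhere, and also that

$$
D_N+1=\int_0^1\frac{\varphi^2}{\varphi_N^2}\,du=\int_0^1R_N^2\,du.
$$

The last integral depends only on the levels $n>N$, and (3.4) bounds its mean. □

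In particular, $G$ is strictly increasing, so its $\tau$-quantile is $X_{1,1}$ and has the prescribed law $\lambda_1$.

Theorem 3.5 of [3] calls $G$ "differentiable", and its proof ends with the representation $G(x)=\int_0^xg$ obtained here. The word cannot mean differentiable at every point. If $\lambda_1=\delta_a$ with $a\ne\tau$, and $\lambda_n=\delta_\tau$ for $n\ge2$, then the hypotheses hold and $G$ has a corner at $a$.

### 3.2. Kullback–Leibler support

**Theorem 3.2.** *Assume (3.1), and let $\lambda_n$ have full support in $(0,1)$ for $n\ge2$. Let $G_0$ have a density $g_0$ with $\int g_0\log g_0<\infty$. Suppose that $G_0(a)=\tau$ for some $a$ in the support of $\lambda_1$, which is automatic if $\lambda_1$ has full support. Then*

$$
\Pr\{KL(g_0,g)<\varepsilon\}>0\qquad\text{for every }\varepsilon>0.
$$

*Proof.* Where $g_0>0$, the inequality $\log y\le y-1$ gives

$$
g_0\log\frac{g_0}{g}=2g_0\log\frac{g_0}{g_N}+g_0\log\frac{g_N^2}{g\,g_0}\le 2g_0\log\frac{g_0}{g_N}+\frac{g_N^2}{g}-g_0.
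$$

The resulting bound is trivial where $g_0=0$. Integrating it, we get

$$
KL(g_0,g)\le2KL(g_0,g_N)+D_N. \tag{3.6}
$$

By Lemma 2.2 and Theorem 3.1, we can fix $N$ with $KL(g_0,h_N)<\varepsilon/3$ and $\mathbb ED_N<\varepsilon/3$. The second inequality implies that $\{D_N<\varepsilon/3\}$ has positive probability.

Next,

$$
KL(g_0,g_N)=\int g_0\log g_0+\sum_{k=1}^{2^N}\big(G_0(q_{N,k})-G_0(q_{N,k-1})\big)\log\frac{q_{N,k}-q_{N,k-1}}{|J_{N,k}|}
$$

is a continuous function, on $(0,1)^{2^N-1}$, of the ratios of the first $N$ levels. At the ratios of the array in Lemma 2.2, it equals $KL(g_0,h_N)<\varepsilon/3$. By hypothesis, that point lies in the support of their joint law. So $\{KL(g_0,g_N)<\varepsilon/3\}$ also has positive probability.

The two events are independent by Theorem 3.1. On their intersection, (3.6) gives $KL(g_0,g)<\varepsilon$. □

This contains Theorem 3.6 of [3]. Full support of all the $\lambda_n$ is missing from the printed statement of that theorem, but the last sentence of its proof invokes it as an assumption. Some such assumption is indispensable: if $\lambda_n=\delta_\tau$ for all $n$, then $G$ is always uniform.

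## 4. Generalizations

We now drop (3.1). The KL support then contains no density, although the weak support can still be full.

**Theorem 4.1.** *If $\sum v_n=\infty$, then $G$ is almost surely singular with respect to Lebesgue measure. Hence (3.1) is necessary in Theorems 3.1 and 3.2.*

*Proof.* For $x,y\in[0,1]$ we have $|\sqrt x-\sqrt y|\ge|x-y|/2$. So, with $X\sim\lambda_n$,

$$
\overline{\mathbb E}\sqrt{\xi_n}=1-\tfrac12\mathbb E\Big[(\sqrt X-\sqrt\tau)^2+(\sqrt{1-X}-\sqrt{1-\tau})^2\Big]\le1-\tfrac14\tau(1-\tau)v_n.
$$

The independence of the $\xi_n$ did not use (3.1), so $\overline{\mathbb E}\sqrt{\varphi_n}\to0$. Let $f$ be the density of the absolutely continuous part of $G$. The Cauchy–Schwarz inequality on each cell gives

$$
\int\sqrt f\le\sum_k\sqrt{|I_{n,k}|\,|J_{n,k}|}=\int\sqrt{\varphi_n}.
$$

The infimum over $n$ of the right side has mean zero. Thus, almost surely, $f=0$ almost everywhere. □

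**Theorem 4.2.** *If every $\lambda_n$ has full support in $(0,1)$, then the law of $G$ has full support in the weak topology.*

*Proof.* Distributions with bounded densities are weakly dense. Let $G_0$ be one of them, and fix $N$. With positive probability, the ratios of the first $N$ levels are so close to those of an SQA of $G_0$ that $|G_0(q_{N,k})-t_{N,k}|<\rho^N$ for all $k$. Inside $I_{N,k}$, the function $G$ lies between $t_{N,k-1}$ and $t_{N,k}$. Monotonicity of $G_0$ then gives $\sup|G-G_0|\le2\rho^N$, and $N$ is arbitrary. □

Theorem 3.4 of [3] also allows atoms at the endpoints, which produce ties in the array. The same proof applies, because the event used can be chosen to have no ties in the first $N$ levels, and later levels only redistribute mass within the closed cells.

## 5. Comparison with similar approaches

The closest earlier result to [3, Theorem 3.6] is Proposition 3.1 of Hjort and Walker [6], for $\tau=1/2$. It requires a bounded target density, a regularity condition on its quantile density, and a separate entropy condition on the random quantile density. They verify the last condition by Lavine's series argument [9], assuming summable standard deviations. The extension to regression in [11] keeps the three conditions.

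The proof in [3] adapts Lavine's series directly. The weight $G_0(I_{n,2k-1})$ of a term now depends on the ratio $X_{n,2k-1}$ that appears in the same term. The proof removes this dependence by taking a maximum of two logarithms, which is of first order in $|X_{n,2k-1}-\tau|$ and leads to the condition $\sum\sigma_n<\infty$. A chain of conditional estimates then bounds the series, and the passage from a finite divergence to a small one is referred to [9]. Inequality (3.6) makes the series, the maximum and the conditional estimates unnecessary, because $G_0$ does not appear in $D_N$.

The separate ingredients of our proof are known.

- The product formula for the quantile density and its second moment bound appear in [6, Propositions 2.2 and 2.3], following Kraft [8].
- The positivity of the product and the square root argument of Theorem 4.1 are instances of Kakutani's dichotomy [7].
- The separation of finitely many levels from the rest, together with histogram approximation in entropy, comes from the Pólya tree literature ([9], [1]). For Pólya trees, whose cells are fixed, summable variances are known to suffice ([4, Chapter 7]).
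- Inequality (3.6) is a standard change of measure bound, closely related to the weak triangle inequality for Rényi divergences ([10, Proposition 11]).

What we add is the use of this bound with the RPM's own histogram as the intermediate density, together with the identity $\int g_N^2/g\,dx=\int R_N^2\,du$.

## 6. Concluding remarks

The obstacle to treating an SQA-RPM like a Pólya tree is that its cells are random. In (3.6) this randomness enters only through a continuous function of finitely many variables, while the remainder is computed on fixed cells. For laws $\lambda_n$ on $(0,1)$ with full support, the result is a dichotomy. If (3.1) holds, $G$ almost surely has a density and every density with finite entropy is in the KL support. If (3.1) fails, $G$ is almost surely singular.
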